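# Comparison-Based Complexity of Multiobjective Optimization under Unknown Pareto-Compliant Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selection rule is Pareto-compliant if it never ranks a point behind one that it dominates. We ask how fast a randomized algorithm can approach the Pareto set when it sees only such rankings and knows nothing about how incomparable points are ordered.

Suppose the ranking may change at every generation, but is fixed before the offspring are drawn. For $d\ge2$ sphere functions in fixed dimension $N\ge2$, we prove that the worst-case number of evaluations needed to get within $\varepsilon$ of the Pareto set is $(\log 1/\varepsilon)^{2+o(1)}$. Linear convergence is therefore lost at the second objective, yet the upper bound is polynomial in $N$ and independent of $d$. The method extends to strictly convex quadratics, at a cost nearly linear in $d$, and to Pareto-critical points of smooth families, at a cost governed by their metric entropy.

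If the rule may look at the offspring first, the worst case for $2\le d\le N$ spheres and $\varepsilon<1/(4d)$ requires $\Omega((4d\varepsilon)^{-(d-1)/2})$ evaluations. All bounds count evaluations, and our algorithm is not computationally efficient.

## Categories and Subject Descriptors

G.1.6 [**Optimization**]: Global Optimization

## General Terms

Theory

## 1. INTRODUCTION

Comparison-based complexity [20, 9] measures what an evolutionary algorithm can learn from selection. In the multiobjective case, wide families of objectives lead to very pessimistic bounds [18]. Teytaud [19], following the runtime analysis in [2], therefore considered $d$ sphere functions and gave bounds proportional to $\log(1/\varepsilon)$.

The framework of [19] allows any selection procedure, and its counting lower bounds hold for all of them. Its algorithms, however, need a particular one: they compare points on a single objective of their choice. What multiobjective selection rules usually share is much weaker. They respect Pareto dominance, and each orders incomparable points in its own way. Near a Pareto set of positive dimension, most pairs of nearby points are incomparable. Does respect for dominance alone still permit fast convergence, and what do additional objectives cost?

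Table 1 gives our answers. They depend on whether the ranking is *committed* before the offspring are drawn, or is *reactive* to them.

| Objectives | Selection | Evaluations | Theorem |
|---|---|---|---|
| $d\ge2$ spheres, $N\ge2$ | committed | $\Omega(L^2/\log^2L)$ | 1 |
| $2\le d\le N$ spheres | reactive | $\Omega((4d\varepsilon)^{-(d-1)/2})$ | 2 |
| any number of spheres | committed | $\tilde O(N^6L^2)$ | 3 |
| smooth family of entropy $H$ (critical point) | committed | $\tilde O(N^4HL)$ | 4 |

**Table 1: Worst-case cost of pointwise convergence, for small $\varepsilon$ and success probability $2/3$. Here $L=\ln(1/\varepsilon)$, and $\tilde O$ hides powers of $\log N$, $\log L$ and $\log H$.**

The first and third rows match up to powers of $\log\log(1/\varepsilon)$ for fixed $N$. For $N=d$ and $\varepsilon=1/(16d)$, committed selection costs a polynomial in $d$, while reactive selection costs at least $2^{d-2}$. The last row covers strictly convex quadratics, an extension proposed in [19].

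Earlier convergence analyses, such as [15, 2], concern specific selection rules. The global guarantees for comparison oracles in [16, 14] assume a fixed preference with convex sublevel sets. The sublevel sets of our rankings need not even be connected. Preference elicitation seeks the best point for a fixed linear [17] or monotone [13] utility, which is a different goal.

Several of our tools are borrowed:

- The covariance matrix is a regularized form of the normalization of Tyler [21] and Forster [8], which was applied to comparison queries in [12].
- Brouwer's theorem was used to find balanced queries in [3].
- The reweighting follows Clarkson [4], and the statistics are the recombination vectors of evolution strategies [11].
- Lemma 4 is in the spirit of quantitative differentiation [6], and Theorem 1 uses random hierarchical partitions, as in [1].

Section 2 defines the model and Section 3 proves the lower bounds. Section 4 shows how to extract information from one unknown ranking. Section 5 derives the upper bounds, and Section 6 discusses limitations.

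## 2. COMPARISON-BASED ALGORITHMS WITH COMPLIANT SELECTION

Let $B$ be the closed unit ball of $\mathbb R^N$, and let the search space be $D=2B$. The objectives $f_1,\dots,f_d$ are minimized. A point $x$ *dominates* $y$ if $f_i(x)\le f_i(y)$ for all $i$, with at least one strict inequality. A strict total order $\prec$ is *compliant* if $x\prec y$ whenever $x$ dominates $y$. All orders and algorithms are assumed Borel measurable.

**Algorithm 1** Full-ranking framework with unknown selection.

1. At each generation, draw finitely many distinct offspring in $D$, using the history and fresh randomness.
2. Receive a compliant order of these offspring, and nothing else.
3. After at most $T$ offspring in total, output a point.

We call $T$ the number of *evaluations*, and distinguish two kinds of selection.

- **Committed selection.** Before each generation, an adversary chooses a compliant order on $D$, which is then used to rank the offspring. It knows $f$, the algorithm and the whole past, but not the fresh randomness.
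- **Reactive selection.** The adversary sees the offspring and then orders them in any compliant way.

Committed selection includes every monotone utility, however irregular, and every adaptive sequence of scalarizations. It also includes hypervolume improvement over an archive. In these examples, ties are broken by $\sum_if_i$ and then lexicographically. The ranking of NSGA-II [5] is reactive.

A *sphere instance* has $f_i(x)=\|x-c_i\|^2$ with $c_i\in B$. Its Pareto set is $P=\operatorname{conv}\{c_1,\dots,c_d\}$. An algorithm *succeeds* if its output is within distance $\varepsilon$ of $P$. Recovering all of $P$ is impossible in general, since the ranking may simply follow $f_1$.

For $d=1$, bisection on each coordinate of $c_1$ succeeds with $O(N\log(N/\varepsilon))$ evaluations under either kind of selection. Throughout, $\varepsilon\le1/4$ and $L=\ln(1/\varepsilon)$.

## 3. COMPLEXITY LOWER BOUNDS

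### 3.1 Committed selection

**Theorem 1 (No linear convergence).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $N,d\ge2$ and $\varepsilon\le\varepsilon_0$. If an algorithm succeeds with probability at least $2/3$ on every instance with $d$ spheres, under every committed selection, then*
$$T\ge cL^2/(\ln L)^2.$$

Adding centers on the segment between two centers does not change dominance, so we take $d=2$. We assume that $L$ is large and $T\le L^2$, and set
$$\ell=L/5,\qquad \Lambda=L^{40},\qquad \eta=L^{-20}.$$

**Instances.** For $t\in[0,1]$ and $s\in\{-1,0,1\}$, the instance $(t,s)$ has centers $2s\varepsilon e_2\pm(e_1+te_2)/4$. Up to additive constants, its objectives are $u\mp v/2$, where
$$u(x)=\|x\|^2-4s\varepsilon x_2,\qquad v(x)=x_1+tx_2 .$$
If $x$ dominates $y$, then $u(y)>u(x)$ and $u(y)-u(x)\ge|v(y)-v(x)|/2$.

**Rankings.** Draw $\theta$ uniformly in $[0,1]$ and put $W_k=e^{-(k+\theta)\ell}$ for $k\ge0$. Start with the single class $D$. At level $k=0,1,\dots$, split each class into subclasses, ordered by the value of
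$$G(x)=\left\lfloor\frac{u(x)+\frac12\operatorname{dist}(v(x),\Pi)}{\eta W_k}+U\right\rfloor. \tag{1}$$
Here $\Pi$ is a Poisson process on $\mathbb R$ of intensity $1/W_k$, and $U$ is uniform in $[0,1]$. Both are drawn independently for each class and level. Points that are never separated are ordered by $u$, then lexicographically.

If $x$ dominates $y$, then $G(x)\le G(y)$, so this order is compliant. The adversary uses an independent copy at every generation.

The next lemma gives conditions under which two instances produce almost the same ranking. We write $\Delta$ for the difference of a function between the two points of a pair.

**Lemma 1.** *Fix $\theta$, a set $X\subset D$ of at most $L^2$ points, and two instances with functions $(u,v)$ and $(u',v')$. Assume that every pair in $X$ satisfies:*

1. *for each $k\ge0$, either $\min(|\Delta v|,|\Delta v'|)\ge\Lambda W_k$, or $|\Delta v-\Delta v'|\le W_k/\Lambda$;*
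2. *$|\Delta u-\Delta u'|\le e^{-3\ell}|\Delta v|$.*

*Then the two random orders of $X$ can be coupled to agree with probability $1-O(L^{-12})$.*

**Proof:** Call a pair *far* at level $k$ if the first alternative in condition 1 holds. Define its size as
$$\rho=\max(|\Delta u|,|\Delta u'|,|\Delta v|,|\Delta v'|)\le6 .$$
Pairs of size zero are never separated and are ordered identically in both instances. For any other pair, let $k_0$ be the first level with $W_{k_0}\le\Lambda\rho$. Call $k_0$ and $k_0+1$ *critical* levels. There are at most $L^4$ critical levels in all.

*Early separation is unlikely.* In either instance, the random shift $U$ separates the pair at level $k$ with probability at most $3\rho/(2\eta W_k)$. The sum over $k<k_0$ is at most $3/(\eta\Lambda)=3\eta$.

*Late separation is unlikely.* Put $W=W_{k_0+1}$, so that $W\le\Lambda e^{-\ell}\rho\le\rho/(4\Lambda)$.

Suppose the pair is far at this level. Except with probability $2e^{-\Lambda}$, its two half-distances in Eq. 1 agree with independent exponential variables of mean $W/4$. It therefore remains together with probability at most $8\eta+2e^{-\Lambda}$.

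Suppose it is not far. Then $|\Delta v|,|\Delta v'|\le2\Lambda W\le\rho/2$, and condition 2 gives $|\Delta u|,|\Delta u'|\ge3\rho/4$. In both instances, the two numerators in Eq. 1 differ by at least $\rho/2>\eta W$, so the pair is separated.

*Coupling a critical level.* Consider a critical level $k$ and write $W=W_k$. Suppose that the two ordered partitions of $X$ agree so far, and that no pair has remained together beyond its level $k_0+1$. Fix a class containing $n$ points of $X$.

Every pair of positive size in this class has $\rho\le6e^{2\ell}W$. This follows from $W_1\ge e^{-2\ell}$ if $k_0=0$, and from $\rho<W_{k_0-1}$ otherwise. Condition 2 then gives $|\Delta u-\Delta u'|\le W/\Lambda$ throughout the class.

Divide the $n$ points into *clusters*, the connected components of the graph of pairs that are not far. By condition 1, each cluster has a number $z$ such that $|v'-v-z|\le nW/\Lambda$ on it. Let $O$ be the $\Lambda W/3$-neighborhood of its $v$-values. Pairs from different clusters are far, so the sets $O$ are disjoint, and so are their translates $O+z$. We can therefore couple the Poisson processes so that
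$$\Pi'\cap(O+z)=(\Pi\cap O)+z$$
for every cluster.

Except with probability $ne^{-\Lambda/2}$, each $v(x)$ is within $\Lambda W/4$ of $\Pi$. In that case $\operatorname{dist}(v(x)+z,\Pi')=\operatorname{dist}(v(x),\Pi)$. Let $b$ be the value of $u'-u$ at one of the $n$ points. At each of them, the primed numerator minus the unprimed one is then within $2nW/\Lambda$ of $b$.

Take $U'=U-b/(\eta W)$ modulo 1. Then $G'-G$ is constant on the $n$ points, except with further probability $4n^2/(\eta\Lambda)=4n^2\eta$.

Use this coupling whenever it applies, and independent draws otherwise. Summed over pairs, classes and critical levels, the exceptional events have probability $O(L^8\eta)$. Outside them, $X$ is split only at critical levels, and identically in both instances. □

**Proof of Theorem 1:** Draw $t$ uniformly in $[0,1]$. We construct a simulator that answers the algorithm without using $s$. It maintains an interval $I\ni t$, initially $[0,1]$. At a generation with $\lambda$ offspring, let $r$ be the current length of $I$. The simulator proceeds as follows.

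- It draws $\theta$.
- It checks whether some pair with $\Delta x_2\neq0$ and some level $k$ satisfy
$$\Lambda^{-2}\le \frac{W_k}{r|\Delta x_2|}\le\Lambda. \tag{2}$$
If so, it *refines* $I$: it cuts $I$ into $\lceil\Lambda^3\rceil$ equal parts and keeps the one containing $t$.
- It draws a fresh uniform $t'\in I$ and ranks the offspring as in the instance $(t',0)$, using $\theta$.

The simulator consults $t$ only when refining. Given everything else in the simulated history, $t$ is thus uniform in $I$.

*Refinements are rare.* Sort the second coordinates of the offspring. Every nonzero $|\Delta x_2|$ lies in $[g,\lambda g]$ for one of the at most $\lambda-1$ nonzero consecutive gaps $g$. For a fixed gap, Eq. 2 requires some $\ln W_k$ to lie in a fixed interval of length $\ln(\lambda\Lambda^3)$. A refinement therefore has probability at most $\lambda\ln(\lambda\Lambda^3)/\ell$.

Each refinement increases $\ln(1/r)$ by $O(\ln L)$. The final value of $\ln(1/r)$ thus has expectation $O(T\ln^2L/\ell)$. Suppose $T<cL^2/\ln^2L$ with $c$ small enough. By Markov's inequality, $r\ge e^{-\ell}$ throughout, with probability at least $0.99$.

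*The simulation is accurate.* Given the past and the offspring, each of $t,t'$ is uniform in the interval held at the start of the generation. With probability $1-O(L^4/\Lambda)$, both are at distance at least $r/\Lambda$ from $-\Delta x_1/\Delta x_2$, for every pair with $\Delta x_2\ne0$. Assume this, and assume $r\ge e^{-\ell}$. We check the conditions of Lemma 1 for $(t,s)$ and $(t',0)$.

Both conditions are immediate if $\Delta x_2=0$. Otherwise $|\Delta v|,|\Delta v'|\ge r|\Delta x_2|/\Lambda$, and there are three cases at level $k$.

- If $W_k<r|\Delta x_2|/\Lambda^2$, the pair is far.
- If $W_k>\Lambda r|\Delta x_2|$, then $|\Delta v-\Delta v'|\le r|\Delta x_2|\le W_k/\Lambda$.
- Otherwise a refinement took place, so $|\Delta v-\Delta v'|\le r|\Delta x_2|/\Lambda^3\le W_k/\Lambda$.

This proves condition 1. Condition 2 follows from
$$|\Delta u-\Delta u'|\le4\varepsilon|\Delta x_2|\le4\Lambda e^{-4\ell}|\Delta v|\le e^{-3\ell}|\Delta v|.$$

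There are at most $L^2$ generations. For each $s=\pm1$, we can hence couple the real and simulated runs, with the same $t$, so that their outputs agree with probability at least $0.98$.

The Pareto sets of $(t,1)$ and $(t,-1)$ lie on parallel lines at distance $4\varepsilon/\sqrt{1+t^2}>2\varepsilon$. For one of the two signs, the simulated output therefore succeeds with probability at most $1/2$. For that sign and some $t$, the real run succeeds with probability at most $0.52$. □

### 3.2 Reactive selection

**Theorem 2.** *Let $2\le d\le N$ and $\varepsilon<1/(4d)$. If an algorithm succeeds with probability at least $2/3$ on every instance with $d$ spheres, under every reactive selection, then*
$$T\ge\tfrac12(4d\varepsilon)^{-(d-1)/2}.$$
*The same bound holds for deterministic algorithms that succeed whenever a single compliant order on $D$ is used for the whole run.*

**Proof:** Draw a uniform unit vector $n\in\mathbb R^d\subset\mathbb R^N$. Let the centers form a regular simplex in $\mathbb R^d$, orthogonal to $n$, with center $2\varepsilon n$ and circumradius $1/2$. Its inradius is $1/(2(d-1))$.

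Consider the run in which offspring are ranked by increasing norm, with lexicographic ties. This run is independent of $n$. Its output $z$ can succeed only if $\langle z,n\rangle>0$, which has probability at most $1/2$.

Call two visited points a *conflict* if $\|x\|\le\|y\|$ but $y$ dominates $x$. Let $w$ be the projection of $x-y$ on $\mathbb R^d$. Since
$$f_i(y)-f_i(x)=\|y\|^2-\|x\|^2+2\langle c_i,w\rangle,$$
a conflict implies $w\ne0$ and $\langle c,w\rangle\le0$ for all $c\in P$. Apply this to the inscribed ball of $P$. The angle $\phi$ between $n$ and $-w$ must satisfy $\sin\phi\le4(d-1)\varepsilon\cos\phi$.

A spherical cap of angle $\phi<\pi/2$ has probability at most $\frac12\sin^{d-1}\phi$, by comparison with the hemisphere on the same base. Some conflict therefore occurs with probability at most $T^2(4d\varepsilon)^{d-1}/4$. This is below $1/16$ if the claimed bound fails.

The reactive adversary ranks by norm whenever this is compliant, and by $\sum_if_i$ otherwise. The success probability is then at most $1/2+1/16<2/3$.

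For a deterministic algorithm, choose $n$ for which there is no conflict and the output fails. List the distinct visited points as $x^1,x^2,\dots$ in the norm order. Let $g(x)$ be the largest $j$ such that $x^j$ equals or dominates $x$, or $0$ if there is none. Then $g(x^j)=j$. Ordering $D$ by $g$, then by $\sum_if_i$, then lexicographically, is compliant and reproduces the run. □

## 4. WHAT ONE COMMITTED RANKING REVEALS

Call $f$ *regular* if every gradient $\nabla f_i$ is 1-Lipschitz and has norm at most 1 on $D$. Positive rescaling of the objectives does not affect dominance. In this section $f$ is regular and $m\in(0,1]$ is a margin.

A unit vector $a$ is an *ascent direction* at $x\in B$ if $\langle\nabla f_i(x),a\rangle\ge3m$ for all $i$.

A *hypothesis* is a continuous map $h:B\to\mathbb R^N$ such that $\langle h(x),x\rangle\ge0$ when $\|x\|=1$. Its *activity* at $x$ is
$$\varphi_h(x)=\min\{1,(\|h(x)\|/m-4)_+\}.$$
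It is *sound* if $h(x)/\|h(x)\|$ is an ascent direction at every $x$ with $\varphi_h(x)>0$.

Fix finitely many hypotheses with positive weights $\pi_h$, and assume that $\sum_h\pi_h\varphi_h(x)>0$ on all of $B$. Let $\nu_x$ be the probability distribution on hypotheses proportional to $\pi_h\varphi_h(x)$. We design a generation that refutes a substantial share of the hypotheses, whatever the ranking.

### 4.1 Choosing the mean and the covariance

Given $x\in B$ and a positive definite matrix $\Sigma$, put $S=\Sigma^{-1/2}$. For $h$ with $\varphi_h(x)>0$, define
$$a_h=\frac{h(x)}{\|h(x)\|},\qquad n_h=\sqrt{\|Sa_h\|^2+m^2\operatorname{tr}\Sigma^{-1}},\qquad \Gamma_h(\omega)=\frac{m\|S\omega\|-\langle Sa_h,\omega\rangle}{n_h}.$$
The function $\Gamma_h$ is $\sqrt2$-Lipschitz. It will measure how strongly an observed vector $\omega$ contradicts $h$.

**Lemma 2.** *There are $x\in B$ and $\Sigma$, with $\operatorname{tr}\Sigma=1$ and all eigenvalues at least $m^2/(2N)$, such that for every $\omega\in\mathbb R^N$,*
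$$\nu_x\Big\{h:\Gamma_h(\omega)\ge\frac{\|\omega\|}{6N}\Big\}\ge\frac1{9N}.$$

**Proof:** The pairs $(x,\Sigma)$ satisfying the stated constraints form a nonempty compact convex set. With expectations under $\nu_x$, put
$$V=\mathbb E\frac{a_h}{n_h},\qquad M=\mathbb E\frac{a_ha_h^{\top}+m^2I}{n_h^2}.$$
Both are continuous in $(x,\Sigma)$, because $\varphi_h$ vanishes near the zeros of $h$. The matrix $M/\operatorname{tr}M$ is a convex combination of the matrices $(a_ha_h^\top+m^2I)/(1+Nm^2)$, so it satisfies the constraints on $\Sigma$. By Brouwer's theorem, the map
$$(x,\Sigma)\mapsto(\operatorname{proj}_B(x-V),\,M/\operatorname{tr}M)$$
has a fixed point.

At that point, $V\ne0$ would force $\|x\|=1$ and $\langle V,x\rangle<0$, contrary to the definition of a hypothesis. Hence $V=0$. Also, $\operatorname{tr}(\Sigma^{-1}M)=1$ gives $M=\Sigma/N$.

By homogeneity, take $\|\omega\|=1$. Set $\alpha=\langle Sa_h,\omega\rangle/n_h$ and $\beta=m\|S\omega\|/n_h$. Then
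$$\mathbb E\alpha=0,\qquad\mathbb E(\alpha^2+\beta^2)=1/N,\qquad\alpha^2+\beta^2\le1.$$
The quantity $\mathbb E(\beta-\alpha)_+$ is at least $\mathbb E\beta$, and also at least $\mathbb E|\alpha|/2$. Consequently
$$3\,\mathbb E(\beta-\alpha)_+\ge\mathbb E(\beta+|\alpha|)\ge1/N.$$
Since $\Gamma_h(\omega)=\beta-\alpha\le\sqrt2$, it is at least $1/(6N)$ with probability at least $1/(6\sqrt2N)$. □

### 4.2 A ranking cannot hide at all scales

Fix $x,\Sigma$ from Lemma 2, a compliant order $\prec$ on $D$, and a step size $0<\sigma\le m/2$. We represent the point $x+\sigma\Sigma^{1/2}z$ by its coordinate vector $z$. Let $K$ be the set of vectors representing points within distance $m$ of $x$.

Below, $Z,\xi,\xi'$ are independent standard Gaussian vectors. Since $\operatorname{tr}\Sigma=1$, Markov's inequality gives
$$\Pr(Z\notin K)\le\sigma^2/m^2. \tag{3}$$

**Lemma 3.** *There is a Borel function $G:\mathbb R^N\to[0,1]$ such that:*

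1. *on $K$, the level sets of $G$ have measure zero, and $G(z)<G(z')$ implies $z\prec z'$;*
2. *$\operatorname{Var}G(Z)\ge1/24$;*
3. *$G$ is nondecreasing in the direction $S(a+u)$, for every ascent direction $a$ at $x$ and every $\|u\|\le m$.*

**Proof:** For $z\in K$, let $G_0(z)=\Pr(Z\prec z\mid Z\in K)$. Given $Z\in K$, the $k$-th moment of $G_0(Z)$ is the probability that a specified one of $k+1$ independent samples ranks last. This is $1/(k+1)$, so $G_0(Z)$ is conditionally uniform on $[0,1]$. By Eq. 3, any Borel extension of $G_0$ with values in $[0,1]$ satisfies properties 1 and 2.

Let $C$ be the set of $v$ such that $\langle\nabla f_i(y),v\rangle>0$ for all $i$ and all $y$ within distance $m$ of $x$. This is an open convex cone, possibly empty. It contains each $a+u$ in property 3, since $\langle\nabla f_i(y),a+u\rangle\ge3m-m-m$.

If $z,z'\in K$ and $z-z'\in SC$, then $z'$ dominates $z$, so $G_0(z')\le G_0(z)$. Define
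$$G(z)=\sup\{G_0(z'):z'\in K,\ z-z'\in SC\cup\{0\}\},\qquad\sup\emptyset=0.$$
This extends $G_0$ and is nondecreasing along $SC$. It is Borel, because each set $\{G>t\}$ with $t\ge0$ is the union of $\{G_0>t\}$ and an open set. □

Put $R=\lceil\ln(68N/m^2)\rceil$. A *random cloud* is obtained by drawing $\tau$ uniformly in $[0,R]$ and setting
$$s=e^{-\tau},\qquad y=\sqrt{1-s^2}\,Z.$$
Its points are independent samples of $y+s\xi$, given $(y,s)$. Each of them is marginally a standard Gaussian vector. The *signal* of the cloud is
$$Y=\big\|\mathbb E_\xi[\xi\,G(y+s\xi)]\big\|^2\in[0,1].$$

**Lemma 4.** *If $x$ has an ascent direction, then $\mathbb EY\ge1/(96R)$.*

**Proof:** Let $w_k$ be the squared norm of the degree-$k$ component of $G$ in its Hermite expansion. For fixed $\tau$, Gaussian smoothing multiplies this component by $(1-s^2)^{k/2}$. Together with Gaussian integration by parts, this gives
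$$F(\tau):=\operatorname{Var}_y\big(\mathbb E_\xi G(y+s\xi)\big)=\sum_{k\ge1}(1-s^2)^kw_k,$$
$$\mathbb E[Y\mid\tau]=s^2\sum_{k\ge1}k(1-s^2)^{k-1}w_k=\tfrac12F'(\tau).$$
As $F(0)=0$, we get $\mathbb EY=F(R)/(2R)$. It remains to show that $F(R)\ge1/48$.

Let $a$ be an ascent direction and put $e=Sa/\|Sa\|$. The eigenvalues of $S$ lie in $[1,\sqrt{2N}/m]$. By Lemma 3, $G$ is nondecreasing along every vector within distance $r=m^2/\sqrt{2N}$ of $e$.

Take $s=e^{-R}$ and $b=s(\|\xi\|+\|\xi'\|)/r$. Both $G(y+s\xi)$ and $G(y+s\xi')$ lie between $G(y-be)$ and $G(y+be)$. Given $b$, the laws of $y\pm be$ are at total variation distance at most $2b/\sqrt{2\pi(1-s^2)}\le b$. Since $G$ takes values in $[0,1]$,
$$\operatorname{Var}G(Z)-F(R)=\tfrac12\mathbb E\big(G(y+s\xi)-G(y+s\xi')\big)^2\le\tfrac12\mathbb Eb\le\frac{s\sqrt N}{r}\le\frac1{48}.$$
Property 2 of Lemma 3 completes the proof. □

### 4.3 One generation

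The signal may be strong in a few clouds or weak in many. We cover both cases by using many small clouds and a few large ones.

Let $p\ge2$ be an even integer and put $J=\lceil\log_2(192R)\rceil$. For $0\le j\le J$, set
$$k_j=\lceil384Rp\,2^{-j}\rceil,\qquad\eta_j=\frac{2^{-j/2}}{20N},\qquad\lambda_j=\frac{120(N+p)}{\eta_j^2}.$$
Then $k_j\le768Rp\,2^{-j}$. The number of offspring is
$$\lambda=\sum_jk_j\lambda_j=O(N^3p^2R\log R), \tag{4}$$
and we take $\sigma=me^{-p/2}/\sqrt\lambda$.

**Algorithm 2** One generation.

1. Choose $x,\Sigma$ as in Lemma 2.
2. For each $j$, draw $k_j$ independent clouds of *type $j$*, each with $\lambda_j$ points $z_i=y+s\xi_i$. Abort if some point lies outside $K$.
3. Submit all the points $x+\sigma\Sigma^{1/2}z_i$ for ranking.
4. For each cloud of type $j$ and each $0\le\mu\le\lambda_j$, form the vector $\hat\omega=\lambda_j^{-1}\sum\xi_i$, summed over the $\mu$ worst points of that cloud.
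5. Reject $h$ if $\varphi_h(x)>0$ and $\Gamma_h(\hat\omega)>\sqrt2\eta_j$ for some such vector from a cloud of some type $j$.

**Proposition 1.** *For every compliant order fixed in advance, the following hold with probability at least $1-1600Rp\,e^{-p}$. Algorithm 2 does not abort and rejects no sound hypothesis. If $x$ has an ascent direction, the rejected hypotheses have $\nu_x$-measure at least $1/(9N)$.*

**Proof:** By Eq. 3, the probability of aborting is at most $e^{-p}$.

*Estimation.* Fix the parameters $(y,s)$ of a cloud of type $j$. For real $t$, define
$$\omega_t=\mathbb E_\xi[\xi\,\mathbf 1_{G(y+s\xi)>t}],\qquad\hat\omega_t=\frac1{\lambda_j}\sum_i\xi_i\mathbf 1_{G(z_i)>t}.$$
By symmetrization, the $L^p$ norm of $\sup_t\|\hat\omega_t-\omega_t\|$ is at most twice that of
$$\sup_t\Big\|\frac1{\lambda_j}\sum_i\pm\,\xi_i\mathbf 1_{G(z_i)>t}\Big\|,$$
where the signs are independent and uniform. Condition on the $\xi_i$ and sort them by decreasing $G(z_i)$. These sums become values of a martingale, so Doob's inequality bounds the $L^p$ norm of the supremum by twice that of the full sum.

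Unconditionally, the full sum has the law of $Z/\sqrt{\lambda_j}$, and $\mathbb E\|Z\|^p\le(N+p)^{p/2}$. The original norm is thus at most $4\sqrt{(N+p)/\lambda_j}\le\eta_j/e$. By Markov's inequality,
$$\sup_t\|\hat\omega_t-\omega_t\|\le\eta_j \tag{5}$$
except with probability $e^{-p}$. There are at most $1536Rp$ clouds.

Assume that Eq. 5 holds for all clouds and that the algorithm does not abort. By property 1 of Lemma 3, the vectors formed in step 4 are almost surely exactly the vectors $\hat\omega_t$.

*Sound hypotheses survive.* If $G$ is nondecreasing along $v$, reflecting $\xi$ in $v^\perp$ shows that $\langle\omega_t,v\rangle\ge0$. For a sound $h$ with $\varphi_h(x)>0$, this applies to all $v=S(a_h+u)$ with $\|u\|\le m$. Minimizing over $u$ gives $\Gamma_h(\omega_t)\le0$. Hence $\Gamma_h(\hat\omega_t)\le\sqrt2\eta_j$.

*Many hypotheses are rejected.* Suppose that $x$ has an ascent direction. We have
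$$Y\le2^{-J}+2\sum_{j=0}^J2^{-j}\mathbf 1_{Y\ge2^{-j}},$$
so Lemma 4 gives $\sum_j2^{-j}\Pr(Y\ge2^{-j})\ge1/(384R)$. By the choice of $k_j$, except with probability $e^{-p}$, some cloud of some type $j$ has $Y\ge2^{-j}$.

For this cloud, $\mathbb E_\xi[\xi G(y+s\xi)]=\int_0^1\omega_t\,dt$, so $\|\omega_t\|\ge2^{-j/2}$ for some $t$. By Lemma 2, hypotheses of measure at least $1/(9N)$ satisfy
$$\Gamma_h(\omega_t)\ge\frac{2^{-j/2}}{6N}>2\sqrt2\,\eta_j .$$
By Eq. 5, all of them are rejected. □

## 5. UPPER BOUNDS ON THE COMPARISON-BASED COMPLEXITY

Let $0<\delta\le1/3$.

**Theorem 3 (Any number of spheres).** *There is an algorithm, depending only on $N,\varepsilon,\delta$, that succeeds with probability at least $1-\delta$ on every sphere instance under every committed selection. It uses $O(N^3L)$ generations and*
$$O\big(N^6\log^2(N/\varepsilon)\,\log^3(NL/\delta)\big)$$
*evaluations. The implied constants are absolute.*

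For general objectives we use the projected steepest descent step [7, 10]. For $x\in B$, let $a_f(x)$ be the minimizer of
$$\Psi_f(a)=\tfrac12\|a\|^2-\min_i\langle\nabla f_i(x),a\rangle\quad\text{subject to }x-a\in B.$$
It vanishes exactly at the Pareto-critical points of $f$ on $B$. Call $x$ *$\varepsilon$-critical* if $\|a_f(x)\|\le\varepsilon$.

**Theorem 4 (Entropy bound).** *Let $\mathcal F$ be a family of regular maps $D\to\mathbb R^d$, not necessarily convex, and let $H\ge1$. Suppose we are given at most $e^H$ continuously differentiable maps such that every $f\in\mathcal F$ satisfies*
$$\max_i\sup_{x\in B}\|\nabla f_i(x)-\nabla g_i(x)\|\le\varepsilon/9$$
*for one of them, $g$. Then there is an algorithm that, for every $f\in\mathcal F$ and every committed selection, outputs an $\varepsilon$-critical point with probability at least $1-\delta$. Its number of evaluations is*
$$O\big(\delta^{-1}N^4H\log(N/\varepsilon)\,\log^3(NHL/\delta)\big).$$

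Both theorems use the same algorithm, with different hypotheses.

**Algorithm 3** Pointwise convergence under committed selection.

Inputs: at most $e^H$ hypotheses, with $H\ge1$; a margin $m$; a number $q\in(0,1/2]$.

Give each hypothesis weight 1. Repeat the following until $M=\lceil H/q\rceil$ points have been stored, counted with multiplicity.

1. If some $x\in B$ satisfies $\sum_h\pi_h\varphi_h(x)\le q\sum_h\pi_h$, store it and multiply each $\pi_h$ by $1+\varphi_h(x)$. This step uses no evaluation.
2. Otherwise, run Algorithm 2. If the rejected hypotheses carry less than a fraction $q/(9N)$ of the total weight, stop and output the mean $x$ of that generation. If not, delete them.

The algorithm is allowed at most $n_{\max}=\lceil27NH/q\rceil+1$ generations. We take for $p$ the least positive even integer with $1600Rp\,e^{-p}n_{\max}\le\delta/2$. Thus $p=O(\log(NHR/(q\delta)))$.

**Proposition 2.** *Suppose that $f$ is regular, selection is committed, and some input hypothesis is sound. With probability at least $1-\delta/2$, one of the following happens:*

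- *Algorithm 3 outputs a point with no ascent direction.*
- *It stores $M$ points, all sound hypotheses survive, and each survivor $h$ has $\|h(x)\|\ge5m$ at fewer than $3qM$ of the stored points.*

**Proof:** Given the past and the committed order, the fresh randomness keeps its law. With probability at least $1-\delta/2$, the conclusions of Proposition 1 therefore hold at every generation. Assume this.

In step 2, if $x$ has an ascent direction, the rejected weight is at least
$$\frac1{9N}\sum_h\pi_h\varphi_h(x)\ge\frac q{9N}\sum_h\pi_h.$$
So step 2 can only output a point with no ascent direction.

Step 1 multiplies the total weight by at most $1+q$. After $n$ generations that do not stop, the total weight is thus at most $\exp(H+qM-nq/(9N))$. It is at least 1, because a sound hypothesis survives. Since $H\le qM\le2H$, we get $n\le27NH/q$, and the limit $n_{\max}$ never interrupts the run.

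Finally, if a survivor has $\|h(x)\|\ge5m$ at $k$ stored points, its weight has doubled at least $k$ times. Hence $2^k\le e^{2qM}$, and $k<3qM$. □

**Proof of Theorem 3:** Rescale the objectives to $f_i=\|x-c_i\|^2/6$, which makes them regular. Set $m=\varepsilon/18$ and $q=1/(3(N+1))$.

Each hypothesis will assert only that the centers lie in a given halfspace. This is what removes the dependence on $d$. Let $a$ range over an $m$-net of the unit sphere with at most $(3/m)^N$ elements. Let $b$ range over $\{-1,-1+m,\dots\}\cap[-1,1+m]$. Define
$$Q_{a,b}=\{y\in B:\langle a,y\rangle\le b\},\qquad h_{a,b}(x)=\tfrac13\big(x-\operatorname{proj}_{Q_{a,b}}x\big).$$
These maps are hypotheses, and we may take $H=O(NL)$. If $P\subset Q_{a,b}$, the projection inequality gives $\langle\nabla f_i(x),h_{a,b}(x)\rangle\ge\|h_{a,b}(x)\|^2$, so $h_{a,b}$ is sound. For each $a$, one such $b$ is at most $\max_i\langle a,c_i\rangle+m$.

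Apply Proposition 2. In its first case, the output $x$ satisfies $\operatorname{dist}(x,P)<9m$. Otherwise the direction of $x-\operatorname{proj}_Px$ would be an ascent direction.

In its second case, associate with each survivor the convex set
$$\{z\in B:\operatorname{dist}(z,Q_{a,b})\le15m\}.$$
Each of these sets misses fewer than $M/(N+1)$ stored points, so any $N+1$ of them intersect. By Helly's theorem they have a common point $z$, which we output.

Given a unit vector $u$, choose $a$ in the net within distance $m$ of $u$. The sound hypotheses survive, so
$$\min_i\langle u,z-c_i\rangle\le\min_i\langle a,z-c_i\rangle+2m\le15m+m+2m=\varepsilon.$$
As this holds for every $u$, we have $\operatorname{dist}(z,P)\le\varepsilon$.

There are $O(NH/q)=O(N^3L)$ generations, and Eq. 4 gives the number of evaluations. □

**Proof of Theorem 4:** Set $m=\varepsilon/9$ and $q=\delta/6$. Use the maps $a_g$, for the given maps $g$, as hypotheses. They are continuous because the minimizer is unique and $B$ is compact. They satisfy the boundary condition because $x-a_g(x)\in B$.

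The function $\Psi_g$ is 1-strongly convex and $a=0$ is feasible. Hence $0\ge\Psi_g(a_g)+\frac12\|a_g\|^2$, that is,
$$\min_i\langle\nabla g_i(x),a_g(x)\rangle\ge\|a_g(x)\|^2. \tag{6}$$

Let $g$ approximate $f$. If $\|a_g(x)\|>4m$, Eq. 6 shows that $a_g(x)/\|a_g(x)\|$ is an ascent direction for $f$. So $a_g$ is sound.

Moreover, $|\Psi_f(a)-\Psi_g(a)|\le m\|a\|$. Adding the strong convexity inequalities at the two minimizers gives
$$\|a_f-a_g\|^2\le m(\|a_f\|+\|a_g\|).$$
Therefore $\|a_g(x)\|<5m$ implies $\|a_f(x)\|\le9m=\varepsilon$.

Apply Proposition 2. In its first case, Eq. 6 for $f$ shows that the output is $3m$-critical. In its second case, output a uniformly random stored point. It fails to be $\varepsilon$-critical with probability at most $3q=\delta/2$. There are $O(NH/\delta)$ generations, and Eq. 4 gives the cost. □

**Corollary 1 (Quadratics).** *Let $f_i(x)=(x-c_i)^\top A_i(x-c_i)$ for $1\le i\le d$, where $c_i\in B$ and each $A_i$ is symmetric with eigenvalues in $[1,\kappa]$. Suppose that $d$ and $\kappa$ are known, and put $L'=\ln(N\kappa/\varepsilon)$. Under every committed selection,*
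$$O\big(\delta^{-1}d\,N^6L'^2\log^3(dNL'/\delta)\big)$$
*evaluations suffice to get within $\varepsilon$ of the Pareto set of $f$ on $B$, with probability at least $1-\delta$.*

**Proof:** Divide the objectives by $6\kappa$. They become regular, with Hessian eigenvalues in $[1/(3\kappa),1/3]$. Apply Theorem 4 at precision $\varepsilon/(3\kappa)$. Rounding the coefficients gives $H=O(dN^2L')$.

Let $x$ be an $\varepsilon/(3\kappa)$-critical point. By the minimax theorem, some convex combination $\bar f$ of the objectives satisfies
$$x-a_f(x)=\Phi(x),\qquad\text{where }\Phi(y)=\operatorname{proj}_B(y-\nabla\bar f(y)).$$
The map $\Phi$ is a contraction of ratio $1-1/(3\kappa)$. Its fixed point $x^*$ is the unique minimizer of $\bar f$ on $B$, and is therefore Pareto optimal on $B$. Thus $\|x-x^*\|\le3\kappa\|a_f(x)\|\le\varepsilon$. □

## 6. CONCLUSIONS AND DISCUSSION

For spheres, Pareto compliance alone permits convergence in polylogarithmically many evaluations, provided the ranking is fixed before the offspring are drawn. For fixed $N\ge2$, the second objective raises the exponent of $\log(1/\varepsilon)$ from 1 to 2, and further objectives leave it unchanged. Since spheres are quadratics, the exponent 2 in Corollary 1 is also optimal for $N,d\ge2$. Theorem 2 shows that neither commitment nor randomization can be dropped.

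The results have the following limits.

- Algorithm 3 keeps exponentially many hypotheses and solves fixed-point problems. We do not know whether its guarantee can be reached in polynomial time, and the powers of $N$ are not optimized.
- The lower bounds concern the worst compliant rule. They do not show that a particular rule, such as that of NSGA-II, is slow. We give no matching upper bound for reactive selection.
- Theorem 1 uses a new order at each generation. For randomized algorithms facing a single fixed order, our upper bounds apply, but linear convergence is not excluded.
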